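# A Short Proof that Feature Selection in Minimum Spanning Trees is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The Feature Selection Minimum Spanning Tree problem asks for $p$ features of a data set that make its minimum spanning tree as short as possible. Labbé, Landete and Leal showed that this problem is NP-hard by way of a separate hardness theorem for variable selection in center-based clustering. We give a one-paragraph proof directly from Independent Set, in which one vertex is added to the given graph and all costs are 0 or 1. A second short argument shows that the problem remains NP-hard when the costs are the coordinate differences of a binary data matrix. We also give a direct verification of the formulation on which their decomposition algorithm is based.

**Keywords:** Combinatorial optimization, Computational complexity, Feature selection, Single linkage, Minimum spanning tree.

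## 1 Introduction

A data set often records more features than are useful for grouping its individuals, and some of them must be discarded. In single linkage clustering, the dendrogram can be read from a minimum spanning tree (MST) of the individuals (Gower and Ross [1969]). This led Labbé et al. [2023] to choose the features and the tree together, so as to minimize the length of the tree. They call this the Feature Selection Minimum Spanning Tree problem (FSMST). Their Theorem 1, which is the subject of this note, states that FSMST is NP-hard.

Their proof has two stages. The first is the theorem of Benati et al. [2018] that the $q$-variable selection problem is NP-complete. In that problem, one selects features and assigns objects to centers. The second stage encodes the assignments as spanning trees, using nodes for the objects and the centers, a dummy node, and a large cost that excludes unwanted edges. The proof given here has a single stage and needs neither the clustering problem nor the large cost.

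Several earlier works contain related ideas. The use of an extra node comes from the proof just described. Broersma and Li [1997] prove, from Dominating Set, that finding a spanning tree with the fewest edge colors is NP-hard. Our first reduction shares their point of view, since a tree of length zero is one that avoids the selected features. FSMST also belongs to the class of problems with interaction costs of Lendl et al. [2019], who prove strong NP-hardness for two cardinality constraints and observe that it transfers to many other feasible sets. Our second reduction uses the incidence matrix of a graph as data. This device appears in Froese et al. [2016] and in Bandyapadhyay et al. [2021], who also count the distinct data points left after features are deleted. It is close in spirit to the hardness of character compatibility in phylogenetics (Day and Sankoff [1986]).

The contributions of this note are the following:

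i. The NP-hardness of FSMST is proved in one paragraph. The only external result used is the NP-completeness of Independent Set.

ii. The result is extended to costs computed from a binary data matrix with at most two ones per individual. The costs in the original reduction need not come from a data matrix.

iii. The formulation in Theorem 3 of Labbé et al. [2023] is verified without their intermediate models. The exchange of features used for this purpose is theirs.

Section 2 defines the problem and contains the complete proof of the main theorem. Sections 3 and 4 treat binary data and the formulation, respectively, and neither is needed for that proof. Section 5 concludes.

## 2 Notation, problem definition and complexity

An instance consists of a complete graph $G=(V,E)$ on $n$ individuals, a set $K$ of $m$ features, an integer $p$ with $1\le p\le m$, and a nonnegative rational cost $c^k_e$ for each edge $e$ and feature $k$. Once a set $S\subseteq K$ is selected, edge $e$ has length $c^S_e=\sum_{k\in S}c^k_e$. For a real vector $b=(b_e)_{e\in E}$, we write $b(T)=\sum_{e\in T}b_e$ and denote by $\mathcal{VMST}(b)$ the minimum of $b(T)$ over the spanning trees $T$ of $G$. Problem FSMST is

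$$v^*=\min\{\mathcal{VMST}(c^S): S\subseteq K,\ |S|=p\}.$$

The next example is a small case of the construction used below.

**Example 1.** *Let $K=\{1,\dots,5\}$, $V=K\cup\{r\}$ and $p=2$. For $i,j,k\in K$ with $i\ne j$, set $c^k_{ij}=1$ if $k\in\{i,j\}$ and $c^k_{rj}=1$ if $|k-j|=1$. All other costs are zero. For $S=\{1,3\}$, the tree with edges $(r,1),(r,3),(r,5),(4,5),(2,4)$ has length zero. For $S=\{2,4\}$ there is no such tree, because every edge leaving $\{1,3,5\}$ has positive length.*

A set of vertices of a graph is *independent* if no two of them are adjacent. Given a graph $H$ with $m$ vertices and an integer $q$ with $2\le q\le m$, it is NP-complete to decide whether $H$ has an independent set of size $q$. This is the Clique problem of Karp [1972] in the complement of $H$.

**Theorem 1.** *FSMST is NP-hard. More precisely, it is NP-hard to decide whether $v^*=0$, even if all costs are 0 or 1 and $n=m+1$.*

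*Proof.* Given $H$ and $q$, let $K$ be the vertex set of $H$, let $V=K\cup\{r\}$ for a new vertex $r$, and let $p=q-1$. For $i,j,k\in K$ with $i\neq j$, put

$$c^k_{ij}=\begin{cases}1&\text{if }k\in\{i,j\},\\0&\text{otherwise,}\end{cases}\qquad\qquad c^k_{rj}=\begin{cases}1&\text{if $k$ is adjacent to $j$ in $H$,}\\0&\text{otherwise.}\end{cases}$$

This takes polynomial time. Fix $S\subseteq K$ with $|S|=p$. An edge $(i,j)$ within $K$ has length zero iff $i,j\notin S$, so the edges of length zero within $K$ have as connected components the singletons of $S$ and the nonempty set $K\setminus S$. A spanning tree of length zero therefore exists iff $r$ has an edge of length zero to every vertex of $S$ and to some $w\in K\setminus S$. Since $(r,j)$ has length zero iff $j$ has no $H$-neighbor in $S$, this says exactly that $S\cup\{w\}$ is independent for some $w\in K\setminus S$. Hence $v^*=0$ iff $H$ has an independent set of size $p+1=q$. □

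**Example 1.** *(cont.) Here $H$ is the path with consecutive vertices $1,2,3,4,5$. The tree of length zero corresponds to the independent set $\{1,3\}\cup\{5\}$.*

Two remarks follow at once.

**Remark 1.** *Since the costs are 0 or 1, FSMST is strongly NP-hard. Moreover, unless P = NP, no polynomial algorithm approximates FSMST with general nonnegative costs within any finite ratio, because it would have to find a solution of value zero whenever one exists.*

**Remark 2.** *Adding 1 to every cost increases the value of every solution by $p(n-1)$, and costs in $\{1,2\}$ satisfy the triangle inequality. Thus FSMST is NP-hard also when every $c^k$ is required to be a metric.*

## 3 Complexity for binary data

In applications, individual $i$ has an observed value $a^k_i$ for feature $k$, and the costs are $c^k_{ij}=|a^k_i-a^k_j|$ or their squares. For binary data these two choices coincide. We identify an individual with the set $A\subseteq K$ of features on which it takes the value 1. The edge between individuals $A$ and $B$ then has length

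$$c^S_{AB}=|(A\cap S)\,\triangle\,(B\cap S)|,$$

where $\triangle$ denotes symmetric difference.

The following theorem computes the MST exactly for a family of such instances. We write $e_H(S)$ for the number of edges of $H$ with both ends in $S$.

**Theorem 2.** *Let $H$ be a simple graph with vertex set $K$. Take as individuals the empty set, the singletons of $K$ and the edges of $H$. Then, for every $S\subseteq K$,*

$$\mathcal{VMST}(c^S)=|S|+e_H(S).$$

*Consequently, FSMST is NP-hard for binary data with at most two ones per individual.*

*Proof.* Let $N=|S|+e_H(S)$, which is the number of nonempty individuals contained in $S$.

Join each nonempty individual $A$ to the individual $A\setminus\{k\}$, where $k\in A$ is chosen outside $S$ whenever possible. These $n-1$ edges connect every individual to $\emptyset$, so they form a spanning tree. The edge chosen for $A$ has length 1 if $A\subseteq S$ and length 0 otherwise, so the tree has length $N$.

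Conversely, the $N+1$ individuals contained in $S$ have distinct intersections with $S$, and an edge of length zero joins individuals with the same intersection. Deleting the edges of positive length from any spanning tree thus leaves at least $N+1$ components. At least $N$ edges were deleted, and each has length at least 1. This proves the formula.

It follows that $v^*=p$ iff $H$ has an independent set of size $p$. □

**Remark 3.** *The lower bound $LB_1$ of Labbé et al. [2023] is the sum of the $p$ smallest values $\mathcal{VMST}(c^k)$. In Theorem 2 all these values equal 1, so $LB_1=p$. It is therefore NP-hard to decide whether this bound is attained, even for binary data.*

## 4 The formulation for the decomposition approach

For $F\subseteq K$ with $|F|=p$ and $y\in\{0,1\}^K$, let

$$R_F(y)=\mathcal{VMST}(c^F)+\sum_{k\notin F}\ \min_{k'\in F}\mathcal{VMST}(c^k-c^{k'})\,y^k .$$

The decomposition algorithm of Labbé et al. [2023] is based on the model

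$$
\begin{aligned}
(M_4)\qquad \min_{y,v}\quad & v\\
\text{s.t.}\quad & v\ge R_F(y), && F\subseteq K,\ |F|=p,\\
& \sum_{k\in K}y^k=p,\qquad y\in\{0,1\}^K .
\end{aligned}
$$

They establish its validity by comparison with a model that also has tree variables. The pairing of features from their Proposition 8 can instead be applied directly to an optimal tree.

**Theorem 3** (Labbé et al. [2023]). *Model $M_4$ is a valid formulation of FSMST. Specifically, if $y$ is the incidence vector of a set $S$ of $p$ features, then the smallest feasible $v$ is $\mathcal{VMST}(c^S)$.*

*Proof.* Let $T$ be an MST for $c^S$. Given $F$ with $|F|=p$, choose a bijection $\epsilon:S\setminus F\to F\setminus S$. Then

$$\mathcal{VMST}(c^S)=c^F(T)+\sum_{k\in S\setminus F}(c^k-c^{\epsilon(k)})(T)\ \ge\ R_F(y),$$

because $b(T)\ge\mathcal{VMST}(b)$ for every vector $b$, and $\epsilon(k)\in F$. Hence $v=\mathcal{VMST}(c^S)$ is feasible. The constraint for $F=S$ reads $v\ge\mathcal{VMST}(c^S)$, so no smaller value is. □

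## 5 Conclusions

The NP-hardness of FSMST follows from Independent Set by adding one vertex and examining the edges of length zero. No earlier hardness result on clustering or spanning trees is required. For the binary data built from a graph in Section 3, the length of the MST counts the selected vertices and the edges between them. The problem is thus already hard when each individual is described by a binary vector with at most two ones.
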